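\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Serial Correlation and the Fragility of Confounded Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observational learning with two states, two actions and unbounded private signals, when privately known payoff types are serially dependent. In the two-type model of Smith and S{\o}rensen with distinct cutoffs, we show that for almost all signals, every Markov chain of types with positive transitions and nonzero autocorrelation makes learning complete. No public shock is needed. We then let finitely many types and a public record be driven by a finite hidden Markov chain. Under a separation condition on preferences and a mixing condition on the chain, learning is complete from every prior for almost all signals if and only if an explicit independence property fails.
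\end{abstract}

\section{Introduction}

Customers rarely arrive in a perfectly shuffled order. A restaurant that has just seated a tourist is a little more likely to seat another one. Students who enroll one after another often come from the same program. An outsider sees the choices of these people but not their tastes. This article shows that such clustering, however weak, can decide whether society learns the truth.

Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW} showed that rational players who watch their predecessors may settle on a wrong action. Smith and S{\o}rensen \cite{SS} proved that unbounded private signals remove this failure. They also found a second failure, which survives unbounded signals. Suppose some players want to match the state and others want to mismatch it. There can then be a public belief $\lambda^*$ at which everyone uses his signal, and yet the frequency of action $b$ is the same in the two states $A$ and $B$:
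\begin{equation}\label{eq:intro}
\Pr(b\mid\lambda^*,A)=\Pr(b\mid\lambda^*,B).
\end{equation}
This is confounded learning. Since \eqref{eq:intro} is one equation in one unknown, it has solutions for an open set of signal distributions.

Wang \cite{Wang} questioned this robustness. He added payoff shocks that every later player observes. Equation \eqref{eq:intro} must then hold both with and without the shock, and he argued that the two equations generically have no common solution. His mechanism depends on the public record. If independent shocks go unrecorded, they only add private types, and we are back to one equation. Yet most changes in tastes and circumstances go unrecorded, and many of them last longer than one period.

We therefore ask which processes of tastes and shocks, recorded or not, can sustain confounded learning robustly. We keep two states, two actions and unbounded signals, and obtain two results.

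The first concerns the original two-type model, with distinct cutoffs for the two types. We leave payoffs, signals, type shares and observations unchanged, and let types follow a Markov chain with positive transition probabilities. For almost all signals, \emph{every} nonzero autocorrelation gives complete learning from every prior (Theorem \ref{thm:two}). Confounded learning is thus confined to autocorrelation exactly zero.

The second is a characterization (Theorem \ref{thm:main}). Finitely many types and a public record are driven by a finite hidden Markov chain. We assume that the chain is mixing and that the cutoffs of match types are separated from those of mismatch types. Then confounded learning is robust exactly when the types are \emph{head-count independent}: the current type, the public records, and the numbers of players of each type in any fixed set of predecessors are mutually independent. In every other case learning is complete from every prior for almost all signals. With two types, or with Markov types, head-count independence forces the types to be i.i.d. With three types and a hidden chain it does not. Public shocks violate the condition, and so do unrecorded shocks that are serially correlated.

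The economic idea is simple. With correlated types, yesterday's action says something about today's player, and what it says depends on the state. Action $b$ is more suggestive of a match type in state $B$ than in state $A$. So the pattern of actions can reveal the state even when their frequency does not.

Turning this idea into a proof takes more than counting two equations against one unknown. The public belief now includes a forecast of the hidden chain in each state. These forecasts keep moving after learning about the state has stopped, and strategies respond to them. What we must rule out is an invariant set of beliefs, possibly infinite. Moreover, different histories may impose the same equation, as they do in Example \ref{ex:three}. We first show that, for a generic signal, players use only finitely many signal thresholds along the histories that start in such a set. We then treat the action probabilities at these thresholds as variables. The equilibrium conditions become identities in these variables, and we read off head-count independence by examining them where actions are pure noise.

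Most work on heterogeneous preferences takes types to be independent; see the survey \cite{BHTW}. Goeree, Palfrey and Rogers \cite{GPR} obtain complete learning from idiosyncratic private values with rich support. Our first theorem has only two types and does not change their distribution. Lobel and Sadler \cite{LS} study how homophily between neighbors interacts with the observation network. Here everyone sees the whole history. Danenberg and Wolitzky \cite{DW} find further forms of confounding when outcomes are observed in place of actions. We know of no earlier characterization of the type processes that support confounded learning.

Several of our tools are borrowed. The transcendence inequality in Definition \ref{def:free} is modeled on the generic functions of Zilber \cite{Zilber} and Koiran \cite{Koiran}. Polynomial perturbations are used as in \cite{SYC}. Lemma \ref{lem:forget} is a standard form of filter stability \cite{Kaijser,DG}. The observation that a belief may be unable to cross a confounding point, which we use for the converse, goes back to McLennan \cite{McLennan}.

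Section 2 describes the model and Section 3 solves it. Section 4 describes what happens when learning fails. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

\section{Model with Dependent Types}

Nature picks a state $\theta\in\{A,B\}$. The prior odds of $B$ are $\lambda_1\in(0,\infty)$. In each period $t\ge1$ a new player chooses an action $\alpha_t\in\{a,b\}$.

Each player has a type $\tau$ in a finite set $\T$. A type has a \emph{cutoff} $u_\tau>0$ and a sign $\sigma_\tau$. A \emph{match} type ($\sigma_\tau=1$) prefers $b$ when his posterior odds of $B$ exceed $u_\tau$, and prefers $a$ when they are below $u_\tau$. A \emph{mismatch} type ($\sigma_\tau=-1$) has the reverse preference. This covers every payoff table in which the strictly better action differs between the states. Both signs are present in $\T$.

Types are driven by a stationary irreducible Markov chain $(Z_t)$ with $d$ values and transition matrix $P$. The chain is independent of the state and the signals. Player $t$ has type $T_t=T(Z_t)$, and a \emph{record} $R_t=R(Z_t)$ is made public before he moves. The record may be constant, in which case we say that there is no record. Let $p(\tau)>0$ be the stationary share of type $\tau$. For a record value $w$, let $\T_w=\{T(z):R(z)=w\}$.

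\begin{assumption}[Separated Preferences]\label{as:sep}
The cutoffs are pairwise distinct. For each $w$, the cutoffs of the match types in $\T_w$ lie all above, or all below, those of the mismatch types in $\T_w$.
\end{assumption}

With two types this is the condition $u\neq v$ of \cite{Wang}. The separation survives when these two types are split by small payoff shocks.

\begin{assumption}[Mixing]\label{as:mix}
(i) For all $z$, $w$ and $\tau\in\T_w$, we have
\[
\Pr(T_{t+1}=\tau,\ R_{t+1}=w\mid Z_t=z)>0 .
\]
(ii) There is $r\ge1$ such that, for all $w_1,\dots,w_r$, the support of $Z_{t+r}$ given $Z_t=z$ and $R_{t+1}=w_1,\dots,R_{t+r}=w_r$ does not depend on $z$.
\end{assumption}

Both parts hold if $P$ has positive entries. When there is no record, (i) says that no past rules out a type, and (ii) says that the chain is aperiodic. We maintain both assumptions throughout, and write $\delta$ for the smallest probability in (i).

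Player $t$ also receives a private signal $S_t\in(0,1)$. Signals are i.i.d.\ given the state. As usual, $S_t$ is the probability of $A$ that the signal would induce under a flat prior. Its distributions $F^A$ and $F^B$ therefore have densities $2s\,g(s)$ and $2(1-s)\,g(s)$ for a single density $g$. We identify the signal with $g$, and take it from
\[
\G=\Big\{g \text{ bounded and continuous on }(0,1):\ \inf g>0,\ \int_0^1 g=1,\ \int_0^1 s\,g(s)\,ds=\tfrac12\Big\}.
\]
These are the unbounded signals of \cite{Wang}, with the further requirement $\inf g>0$. We use the sup norm of $g$, which controls both densities. Then $\G$ is an open subset of a complete metric space. The difference $F^B-F^A$ is positive on $(0,1)$, strictly increasing up to $1/2$, and strictly decreasing afterwards.

Before choosing, player $t$ knows $S_t$, $T_t$ and the public history
\[
h_t=(R_1,\alpha_1,\dots,R_{t-1},\alpha_{t-1},R_t).
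\]
All the primitives are common knowledge.

The leading case is the \emph{two-type Markov model}. There is no record. The match type has cutoff $u$ and share $p\in(0,1)$, and the mismatch type has cutoff $v\ne u$. The next player is a match type with probability $p+\rho(1-p)$ after a match type, and with probability $p-\rho p$ after a mismatch type. The autocorrelation $\rho$ is \emph{admissible} if both numbers lie in $(0,1)$. The case $\rho=0$ is the model of \cite{SS}.

\section{Solution of the Model}

Let $\lambda_t$ be the odds of $B$ given $h_t$, and let $\mu_t^\theta$ be the law of $Z_t$ given $h_t$ and $\theta$. We call
\[
\xi_t=(\lambda_t,R_t,\mu_t^A,\mu_t^B)
\]
the \emph{public belief}. We treat laws as row vectors and write $\mu(\tau)$ for the mass of $\{z:T(z)=\tau\}$. Let $\Xi$ be the set of $\xi=(\lambda,w,\mu^A,\mu^B)$ such that $\lambda\in(0,\infty)$, each $\mu^\theta$ is supported on $R^{-1}(w)$, and $\mu^\theta(\tau)\ge\delta$ for all $\tau\in\T_w$. By Assumption \ref{as:mix}(i), the public belief always lies in $\Xi$.

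A player's own type is now informative, because it helps him interpret the history. With type $\tau$ and signal $s$, his posterior odds are
\[
\lambda\,\frac{\mu^B(\tau)}{\mu^A(\tau)}\,\frac{1-s}{s}.
\]
He is indifferent at the \emph{threshold} $x_\tau=x_\tau(\xi)$ defined by
\begin{equation}\label{eq:threshold}
\frac{\mu^B(\tau)}{\mu^A(\tau)}=u_\tau\,\frac{x_\tau}{\lambda(1-x_\tau)} .
\end{equation}
A match type chooses $b$ below his threshold, and a mismatch type chooses $b$ above it. Ties have probability zero, so the equilibrium outcome is unique. In state $\theta$, type $\tau\in\T_w$ chooses $b$ with probability
\begin{equation}\label{eq:response}
q_\tau^\theta=\tfrac12+\sigma_\tau\big(F^\theta(x_\tau)-\tfrac12\big).
\end{equation}
For $\tau\notin\T_w$ we put $q^\theta_\tau=1/2$; this value plays no role.

An \emph{observation} $o=(\alpha,w')$ consists of the current action and the next record. For $q\in(0,1)^\T$, put $q_\tau(b)=q_\tau$ and $q_\tau(a)=1-q_\tau$, and define the matrix
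\[
M_o(q)(z,z')=q_{T(z)}(\alpha)\,P(z,z')\,\one\{R(z')=w'\}.
\]
In state $\theta$, observation $o$ has probability $Q_o^\theta=\mu^\theta M_o(q^\theta)\one$. It leads to the belief
\begin{equation}\label{eq:update}
\Phi_o(\xi)=\Big(\lambda\frac{Q_o^B}{Q_o^A},\ w',\ \frac{\mu^AM_o(q^A)}{Q_o^A},\ \frac{\mu^BM_o(q^B)}{Q_o^B}\Big).
\end{equation}
The maps $\Phi_o:\Xi\to\Xi$ are continuous, and $(\lambda_t)$ is a martingale in state $A$. If $\lambda$ is restricted to a compact subset of $(0,\infty)$, then $\xi$ ranges over a compact set. On that set $q^\theta\in[\eta,1-\eta]^\T$ for some $\eta>0$, and $Q_o^\theta\ge\eta\delta$.

The next lemma says that forecasts of the hidden chain forget their past. We use the $\ell^1$ norm on vectors.

\begin{lemma}\label{lem:forget}
For each $\eta>0$ there are $C<\infty$ and $\omega\in(0,1)$ with the following property. Let $q_s,q_s'\in[\eta,1-\eta]^\T$, and let probability vectors satisfy $\mu_{s+1}\propto\mu_sM_{o_s}(q_s)$ and $\mu'_{s+1}\propto\mu'_sM_{o_s}(q'_s)$ for the same observations $o_s$. Then
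\[
\|\mu_{t+1}-\mu'_{t+1}\|\le C\omega^t\|\mu_1-\mu_1'\|+C\sum_{s=1}^t\omega^{t-s}\|q_s-q_s'\|.
\]
\end{lemma}

\begin{proof}
One update is Lipschitz in $(\mu,q)$, since its normalizing constant is at least $\eta\delta$. Suppose first that $q_s=q'_s$ for all $s$ and that $t=jr$. Group the matrices into products $U_1,\dots,U_j$ of length $r$. By Assumption \ref{as:mix}, the rows of $U_i$ are nonzero and have the same support. Hence there is $\gamma\in(0,1)$, depending only on $\eta$ and the chain, with $U_i(z,\cdot)\ge\gamma U_i(z',\cdot)$ for all $z,z'$.

Put $v_i=U_{i+1}\cdots U_j\one$, so that $v_i(z)\ge\gamma v_i(z')$. The matrix
\[
\tilde U_i(z,z')=U_i(z,z')\,v_i(z')/v_{i-1}(z)
\]
is stochastic, and each of its rows is at least $\gamma^2$ times any other. It therefore contracts distances between probability vectors by the factor $1-\gamma^2$. Now $\mu_{t+1}=\tilde\mu\,\tilde U_1\cdots\tilde U_j$, where $\tilde\mu(z)\propto\mu_1(z)v_0(z)$, and the map $\mu_1\mapsto\tilde\mu$ has Lipschitz constant at most $2/\gamma$. This gives the first term. The one-step bound extends it to all $t$. The sum follows by replacing $q_s$ with $q_s'$ one date at a time.
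\end{proof}

\section{Complete and Confounded Long Run Learning}

Learning is \emph{complete} if $\lambda_t\to0$ almost surely in state $A$ and $\lambda_t\to\infty$ almost surely in state $B$. With i.i.d.\ types, the alternative is convergence to a single confounded belief. With dependent types the forecasts $\mu_t^\theta$ need not converge, so we need a wider notion.

\begin{definition}
A confounded set is a nonempty compact set $V\subset\Xi$ on which $\lambda$ is constant and which every $\Phi_o$ maps into itself.
\end{definition}

By \eqref{eq:update}, every observation is equally likely in the two states at every point of a confounded set. In particular,
\begin{equation}\label{eq:conf}
\sum_{\tau}\mu^A(\tau)\,q^A_\tau=\sum_\tau\mu^B(\tau)\,q^B_\tau\qquad\text{on }V.
\end{equation}

\begin{proposition}\label{prop:limit}
If learning is not complete from some prior, then there is a confounded set.
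\end{proposition}

\begin{proof}
The martingale $\Pr(B\mid h_t)$ converges to the probability of $B$ given the whole history. Learning is complete if this limit lies in $\{0,1\}$ almost surely. So, with positive probability, $\lambda_t$ converges to a point of $(0,\infty)$. On this event $(\xi_t)$ stays in a compact set, and the conditional probability of each observation is bounded away from zero.

Fix a countable base of open sets in $\Xi$. By L\'evy's conditional Borel--Cantelli lemma, almost every path in the event has the following property: if it visits a basic open set infinitely often, then every observation follows infinitely many of these visits. Take such a path, and let $V$ be its set of limit points. This set is nonempty and compact, and $\lambda$ is constant on it. Given $\xi\in V$ and $o$, there are dates $t_k\to\infty$ at which $o$ is observed and along which $\xi_{t_k}\to\xi$. Then $\xi_{t_k+1}\to\Phi_o(\xi)$, so $\Phi_o(\xi)\in V$.
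\end{proof}

\section{When Confounded Learning Is Robust}

We use ``almost all'' in both a topological and a measure-theoretic sense.

\begin{definition}\label{def:almost}
A statement holds for almost all signals if both of the following are true.
\begin{enumerate}
\item[(i)] It holds outside a first category subset of $\G$.
\item[(ii)] There is a nonzero finite-dimensional space $\mathcal H$ of polynomials $\zeta$, all with $\int_0^1\zeta=\int_0^1 s\,\zeta(s)\,ds=0$, such that for every $g\in\G$ the statement holds at $g+\zeta$ for Lebesgue-almost every $\zeta\in\mathcal H$ with $g+\zeta\in\G$.
\end{enumerate}
\end{definition}

Part (i) is the kind of genericity used in \cite{Wang}. Part (ii) is prevalence in the sense of \cite{HSY}. Here is our first result.

\begin{theorem}\label{thm:two}
In the two-type Markov model, fix $p\in(0,1)$ and $u\neq v$. For almost all signals, learning is complete for every admissible $\rho\ne0$ and every prior.
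\end{theorem}

One set of signals works for all $\rho\neq0$ at once, positive or negative.

To state the general result, let $D$ be a finite set of dates. The \emph{head count} of $D$ lists, for each type, how many players in $D$ have that type.

\begin{definition}
Types are head-count independent if, for every $t$ and every $D\subset\{1,\dots,t-1\}$, the type $T_t$, the head count of $D$, and the vector $(R_1,\dots,R_t)$ are mutually independent.
\end{definition}

Write $p\cdot y=\sum_\tau p(\tau)y_\tau$. The definition is equivalent to the identity
\begin{equation}\label{eq:hci}
E\Big[\one\{(R_1,\dots,R_t)=\mathbf w,\ T_t=\tau\}\prod_{s\in D}y_{T_s}\Big]
=\Pr\big((R_1,\dots,R_t)=\mathbf w\big)\,p(\tau)\,(p\cdot y)^{|D|}
\end{equation}
for all $t$, $D$, $\mathbf w$, $\tau$ and $y\in(0,1)^\T$. Indeed, the left side is a generating function of the head count, so \eqref{eq:hci} implies independence. Conversely, independence gives $E\prod_{s\in D}y_{T_s}=(p\cdot y)^{|D|}$ by removing the latest date of $D$ repeatedly, and \eqref{eq:hci} follows.

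Under head-count independence $\T_w=\T$ for all $w$. Assumption \ref{as:sep} then leaves a gap between the match cutoffs and the mismatch cutoffs.

\begin{theorem}\label{thm:main}
Fix any types and any hidden chain satisfying Assumptions \ref{as:sep} and \ref{as:mix}.
\begin{enumerate}
\item[(a)] If types are not head-count independent, then for almost all signals learning is complete from every prior.
\item[(b)] If types are head-count independent, then for all prior odds strictly between the match cutoffs and the mismatch cutoffs, there is a nonempty open set of signals for which learning is not complete.
\end{enumerate}
Thus learning is complete from every prior for almost all signals if and only if head-count independence fails.
\end{theorem}

Head-count independence holds if the types are i.i.d.\ and independent of the records. It fails as soon as the types of two players are dependent, or some type and some record are dependent. Hence, if the types themselves form a Markov chain, it forces them to be i.i.d. The same is true for any hidden chain when there are only two types. To see this, let $y$ tend to the indicator of the match type in \eqref{eq:hci}. All players in $D$ are then match types with probability $p^{|D|}$, and these probabilities determine the law of the types.

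Let us apply the theorem to the payoffs of \cite{Wang}. Each player is independently a match type with probability $p\in(0,1)$, and the cutoffs are $u\ne v$. A shock of size $c\in(-1,u)\cap(-v,1)$ changes the cutoffs to $(u-c)/(1+c)$ and $(v+c)/(1-c)$. Let the arrival of shocks follow a separate stationary two-state Markov chain with positive transition probabilities. Each player knows whether he meets a shock.

\begin{corollary}\label{cor:shock}
(a) Suppose shocks are publicly recorded and
\[
c\notin\Big\{0,\ \frac{u-v}{1+u},\ \frac{u-v}{1+v},\ \frac{u-v}{2+u+v}\Big\}.
\]
Then for almost all signals learning is complete from every prior.

(b) Suppose shocks are not recorded, and $c\neq0$ is small enough that both match cutoffs lie on the same side of both mismatch cutoffs. Then learning is complete from every prior for almost all signals if and only if the shocks are serially correlated.
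\end{corollary}

\begin{proof}
Let $Z_t=T_t$ be the pair formed by the player's sign and his shock. Then $P$ is positive. The values excluded in (a) are those at which two of the four cutoffs coincide, so Assumption \ref{as:sep} holds in both parts. In (a), $T_t$ and $R_t$ are dependent. In (b), the types form a Markov chain, which is i.i.d.\ exactly when the shocks are uncorrelated.
\end{proof}

For independent shocks, part (a) is a version of Corollary 11 in \cite{Wang}, with the size of the shock fixed before the signal. Part (b) shows that persistence can take the place of a public record.

We close this section with two examples. The first shows that exceptional signals exist. The second shows that head-count independence cannot be replaced by full independence.

\begin{example}
In the two-type Markov model take $p=1/2$, any admissible $\rho$, a signal with $g(s)=g(1-s)$, and $\lambda_1=\sqrt{uv}$. Let $\pi^\theta$ be the forecast probability of a match type. Suppose $\lambda=\sqrt{uv}$ and $\pi^B=1-\pi^A$, as is true at date 1. By \eqref{eq:threshold}, the two thresholds sum to one. Since $F^B(x)=1-F^A(1-x)$, a match type in one state chooses $b$ as often as a mismatch type in the other. So the action is uninformative, and the relation $\pi^B=1-\pi^A$ is preserved. Society never learns anything about the state.
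\end{example}

\begin{example}\label{ex:three}
There are three types, labeled $0,1,2$ modulo 3, and no record. Let $k(0)=0$, $k(1)=1$ and $k(2)=-1$. Players arrive in independent blocks. With probability $1/2$ a block is one player of uniformly drawn type. Otherwise it is a triple with law
\[
\Pr(\tau_1,\tau_2,\tau_3)=\tfrac1{27}\big(1+\tfrac12\,k(\tau_2-\tau_1)\,k(\tau_3)\big).
\]
Let $Z_t$ list the length of the current block and the types drawn in it so far, and take the stationary version. Assumption \ref{as:mix} holds. Any two members of a triple are independent and uniform. It follows that $E[k(T_2-T_1)k(T_3)]>0$, so the types are not i.i.d.

Now condition on the division into blocks. The second term in the law of a triple can affect the left side of \eqref{eq:hci} only if all three dates lie in $D\cup\{t\}$. In that case the first two lie in $D$, and $\sum_{i,j}k(j-i)y_iy_j=0$. So \eqref{eq:hci} holds. The order of two predecessors' types helps to predict the next type, but their head count does not.
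\end{example}

\section{Proof of Main Results}

We begin with the property of signals that rules out confounding. Put $n=(2d+1)|\T|$, and let $K$ be a countable subfield of $\mathbb R$ that contains the cutoffs. Recall that the \emph{transcendence degree} of a set of real numbers over $K$ is the size of its largest subset that satisfies no nonzero polynomial equation with coefficients in $K$. It counts degrees of freedom, and it is additive in towers of fields. Unless we say otherwise, it is taken over $K$.

\begin{definition}\label{def:free}
A signal is free over $K$ if, for all $k\le n$ and all distinct $x_1,\dots,x_k\in(0,1)$, the $3k$ numbers $x_i$, $F^A(x_i)$, $F^B(x_i)$ have transcendence degree at least $2k$.
\end{definition}

Informally, by choosing $k$ thresholds one can solve at most $k$ independent equations. The positive results follow from three propositions.

\begin{proposition}\label{prop:free}
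Freeness over $K$ satisfies part (ii) of Definition \ref{def:almost}, with a space $\mathcal H$ of dimension $2n$.
\end{proposition}

\begin{proposition}\label{prop:two}
In the two-type Markov model, let the signal be free over $K=\mathbb Q(p,u,v)$. Then there is no confounded set for any admissible $\rho\neq0$.
\end{proposition}

\begin{proposition}\label{prop:general}
Let the signal be free over the field $K$ generated by the cutoffs and the entries of $P$. If there is a confounded set, then types are head-count independent.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:main}(a)]
By Propositions \ref{prop:limit}, \ref{prop:two} and \ref{prop:general}, the conclusion of each theorem holds for all signals that are free over the relevant field. Proposition \ref{prop:free} gives part (ii) of Definition \ref{def:almost}. In particular, the conclusion holds on a dense subset of $\G$.

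For part (i), consider the error probability
\[
\mathrm{err}_t=\sum_{h_t}\min\{\Pr(A,h_t),\Pr(B,h_t)\}.
\]
It is nonincreasing in $t$, and it tends to zero exactly when learning is complete. It is jointly continuous in the signal and the parameters. Here the parameters are the prior and, for Theorem \ref{thm:two}, the admissible $\rho\neq0$. Write the parameter set as a union of compact sets $\Omega_j$. By Dini's theorem, the signals for which learning is complete at all parameters form the set
\[
\bigcap_{i,j\ge1}\ \bigcup_{t\ge1}\Big\{g\in\G:\ \max_{\Omega_j}\mathrm{err}_t<1/i\Big\}.
\]
This is a dense countable intersection of open sets, so its complement is of first category.
\end{proof}

We now prove the three propositions, and then Theorem \ref{thm:main}(b).

\subsection{Free Signals}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Let $\mathcal H$ consist of the functions $\zeta=\Gamma''$, where $\Gamma(s)=s^2(1-s)^2\Pi(s)$ and $\Pi$ is a polynomial of degree below $2n$. Adding $\zeta$ to $g$ changes $F^A(x)$ and $F^B(x)$ by
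\[
2\big(x\Gamma'(x)-\Gamma(x)\big)\qquad\text{and}\qquad 2\big((1-x)\Gamma'(x)+\Gamma(x)\big).
\]
Both changes vanish at $x=1$, so $\int\zeta=\int s\zeta=0$. The pair of changes is an invertible linear function of $(\Gamma(x),\Gamma'(x))$. By Hermite interpolation, for any $k\le n$ distinct points $\mathbf x=(x_1,\dots,x_k)$ of $(0,1)$, the affine map
\[
\zeta\mapsto \mathbf F_\zeta(\mathbf x)=\big(F^A(x_i),F^B(x_i)\big)_{i\le k}
\]
is onto $\mathbb R^{2k}$. Also $\mathbf F_\zeta(\mathbf x)$ is continuously differentiable in $(\zeta,\mathbf x)$, because $g$ is continuous.

Consider a point of $\mathbb R^{3k}$ whose coordinates have transcendence degree $j<2k$. Choose $j$ algebraically independent coordinates. Each other coordinate is a simple root of its minimal polynomial over the field that they generate over $K$. After clearing denominators, these equations and the simplicity of the roots define a smooth $j$-dimensional manifold $W$ that contains the point. Since $K$ is countable, only countably many such manifolds arise.

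For each $W$, consider the pairs $((\mathbf x,\mathbf y),\zeta)\in W\times\mathcal H$ such that $\mathbf x$ has distinct coordinates in $(0,1)$ and $\mathbf F_\zeta(\mathbf x)=\mathbf y$. By the implicit function theorem they form a $C^1$ manifold of dimension $j+2n-2k<2n$. Its projection to $\mathcal H$ has measure zero. Every $\zeta$ for which $g+\zeta$ is not free lies in one of these projections.
\end{proof}

The \emph{descendants} of a belief are the beliefs reached from it by finite sequences of observations, including the empty one. The next lemma is common to both theorems. It allows $P$ one parameter outside $K$, which will be $\rho$.

\begin{lemma}\label{lem:finite}
Let the signal be free over $K$, and let the entries of $P$ have transcendence degree at most one. Then the descendants of any point of a confounded set use at most $n$ thresholds in total.
\end{lemma}

\begin{proof}
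Equation \eqref{eq:conf} is affine in the values of $F^A$ and $F^B$ at the current thresholds. We claim that every current threshold $x$ really appears in it. Let $\mathcal C$ be the set of types in $\T_w$ that use $x$. By \eqref{eq:threshold} and \eqref{eq:response}, the coefficients of $F^A(x)$ and $F^B(x)$ are nonzero multiples of
\[
\sum_{\tau\in\mathcal C}\sigma_\tau\mu^A(\tau)\qquad\text{and}\qquad\sum_{\tau\in\mathcal C}\sigma_\tau u_\tau\mu^A(\tau).
\]
If both sums vanished, the match and mismatch types in $\mathcal C$ would have the same positive mass and the same average cutoff. Assumption \ref{as:sep} excludes this.

List the finite sequences of observations in order of length, and visit the corresponding descendants in that order. Start with the field generated over $K$ by $P$ and the initial belief. Its transcendence degree is at most $1+1+2(d-1)=2d$. At each visit, adjoin the values of $F^A$ and $F^B$ at the current thresholds. By \eqref{eq:threshold} and \eqref{eq:update}, the coordinates and thresholds of a belief are already in the field when we visit it.

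Suppose a visit brings $k\ge1$ thresholds not seen before. We adjoin $2k$ numbers, and by the claim they satisfy a nontrivial affine equation over the current field. The transcendence degree rises by at most $2k-1$. After $2d+1$ such visits we would have seen $N\le n$ thresholds. These thresholds and the values of $F^A$ and $F^B$ at them would lie in a field of transcendence degree at most
\[
2d+2N-(2d+1)<2N.
\]
This contradicts freeness. So at most $2d$ visits bring new thresholds, and each brings at most $|\T|$.
\end{proof}

\subsection{Two Markov Types}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Suppose there is a confounded set, with odds $\lambda$. A belief in it is a pair $(\pi^A,\pi^B)$ of forecast probabilities of a match type. Let $x_+$ and $x_-$ be the thresholds of the match and mismatch types, and put
\[
\gamma_+=\frac{\pi^B}{\pi^A},\qquad\gamma_-=\frac{1-\pi^B}{1-\pi^A}.
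\]
By \eqref{eq:threshold}, these ratios are rational functions over $K$ of $\lambda$ and the thresholds. Off the diagonal $\pi^A=\pi^B$ they determine the belief:
\begin{equation}\label{eq:recover}
\pi^A=\frac{1-\gamma_-}{\gamma_+-\gamma_-},\qquad\pi^B=\gamma_+\pi^A .
\end{equation}
At a diagonal point $(\pi,\pi)$ the thresholds are $\lambda/(\lambda+u)$ and $\lambda/(\lambda+v)$. Equation \eqref{eq:conf} then reads $\pi\,(F^B-F^A)(x_+)=(1-\pi)(F^B-F^A)(x_-)$, which has one solution $\pi$. So, by Lemma \ref{lem:finite}, a point of the confounded set has finitely many descendants.

Take a minimal finite confounded set $V$. Let $X$ be its set of thresholds, with $N=|X|\le n$. Beliefs move on $V$ as an irreducible Markov chain, with the same transition probabilities in both states. At a point of $V$, let $Q$ be the probability of $b$. Let $\pi_\alpha^\theta$ be the probability, in state $\theta$, that a player who chose $\alpha$ was a match type. Then
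\begin{equation}\label{eq:split}
\pi^\theta=Q\pi_b^\theta+(1-Q)\pi_a^\theta ,
\end{equation}
and the next forecast is $p+\rho(\pi_\alpha^\theta-p)$. Since $\rho\neq1$, it follows that the invariant distribution on $V$ has mean $(p,p)$. The two successors of a point are distinct, because $\rho\neq0$ and
\[
\frac{\pi_b^B}{\pi_b^A}=\gamma_+\frac{F^B(x_+)}{F^A(x_+)}>\gamma_+\frac{1-F^B(x_+)}{1-F^A(x_+)}=\frac{\pi_a^B}{\pi_a^A}.
\]
Hence $V$ has a point off the diagonal. As its mean is $(p,p)$, it has points on both sides.

Let $L$ be the field generated over $K$ by $\rho$, $\lambda$ and the coordinates of the points of $V$. It contains $X$. It contains each $\pi^\theta_\alpha$, since $\rho\neq0$. It contains each $Q$, by \eqref{eq:split} and the distinctness of successors. So it contains
\[
F^\theta(x_+)=\frac{Q\pi_b^\theta}{\pi^\theta}\qquad\text{and}\qquad F^\theta(x_-)=\frac{(1-Q)(1-\pi_a^\theta)}{1-\pi^\theta}.
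\]
By freeness, $L$ has transcendence degree at least $2N$. If $V$ has no diagonal point, \eqref{eq:recover} gives $L=K(\rho,\lambda,X)$. If it has a diagonal point $(\pi,\pi)$, then $\lambda\in K(X)$ and $L=K(\rho,\pi,X)$. Either way $2N\le N+2$, so $N\le2$.

Above the diagonal $\gamma_+>1>\gamma_-$, and below it $\gamma_+<1<\gamma_-$. So each type uses different thresholds on the two sides, and $N=2$. There is no diagonal point, since it would require a third threshold. Let $k>k'$ be the two values of $x/(\lambda(1-x))$ for $x\in X$. By \eqref{eq:threshold}, $V$ has exactly two points, at which $(\gamma_+,\gamma_-)$ equals $(uk,vk')$ and $(uk',vk)$. The point $(p,p)$ lies on the segment between them. Therefore the ratio
\[
\frac{\pi^A-p}{\pi^B-\pi^A}=\frac{1-p}{\gamma_+-1}+\frac{p}{\gamma_--1}
\]
is the same at both points. That is,
\[
\frac{1-p}{uk-1}-\frac{p}{vk-1}=\frac{1-p}{uk'-1}-\frac{p}{vk'-1}.
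\]
The rational function on either side is not constant, because $u\ne v$. So $k'$ is algebraic over $K(k)$. Then $L=K(\rho,\lambda,k,k')$ has transcendence degree at most $3<2N$, a contradiction.
\end{proof}

\subsection{General Hidden Chains}

In this subsection we prove Proposition \ref{prop:general}, and we keep its hypotheses throughout. The first task is to find a confounded belief whose forecasts are determined by finitely many action probabilities. The \emph{label} of a belief consists of its record $w$ and its thresholds $(x_\tau)_{\tau\in\T_w}$.

\begin{lemma}\label{lem:periodic}
Fix an observation $o_*$. There are a point $\xi_*$ of a confounded set and an integer $m\ge r$ such that $\Phi_{o_*}^m(\xi_*)=\xi_*$.
\end{lemma}

\begin{proof}
Let $V$ be the closure of the descendants of a point of a confounded set. It is itself a confounded set, and by Lemma \ref{lem:finite} it carries finitely many labels. The label is continuous and $V$ is compact. Hence sufficiently close points of $V$ have the same label.

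Apply $\Phi_{o_*}$ repeatedly to a point of $V$. The label determines $q^A$ and $q^B$. By Lemma \ref{lem:forget} there is $j$ such that, whenever two strings of $j$ consecutive labels along this orbit agree, the beliefs that follow them are close enough to have the same label. There are finitely many such strings, so the labels are eventually periodic. Let $m\ge r$ be a period. Lemma \ref{lem:forget}, applied to the orbit and its shift by $m$, shows that the distance between the beliefs at dates $t$ and $t+m$ decays geometrically in $t$. So the beliefs at multiples of $m$ converge to some $\xi_*\in V$, which is fixed by $\Phi_{o_*}^m$.
\end{proof}

A \emph{node} $\nu$ is a finite sequence of observations. Let $\xi_\nu$ be the corresponding descendant of $\xi_*$, with record $w_\nu$ and thresholds $x_{\nu,\tau}$. Let $X$ be the set of all these thresholds, and let $N=|X|\le n$. Put
\[
y^\theta=\big(F^\theta(x)\big)_{x\in X}\in(0,1)^X .
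\]
We now keep the label of every node fixed, and replace $y^\theta$ by a variable $y\in(0,1)^X$. In place of \eqref{eq:response}, define
\[
q_{\nu,\tau}(y)=\tfrac12+\sigma_\tau\big(y_{x_{\nu,\tau}}-\tfrac12\big)\qquad(\tau\in\T_{w_\nu}),
\]
and put $q_{\nu,\tau}=1/2$ for the other types.

Let $M(y)$ be the product of the matrices $M_{o_*}(q_\nu(y))$ along the $m$ steps of the cycle through $\xi_*$. By Assumption \ref{as:mix}, there is a set $J$, independent of $y$, such that the columns of $M(y)$ in $J$ are strictly positive and the others are zero. Let $\beta(y)$ be the Perron root of the $J\times J$ block. Let $\mu_\emptyset(y)$ be its left Perron vector, normalized to a probability and extended by zero. Define recursively
\[
Q_{\nu,o}(y)=\mu_\nu(y)M_o(q_\nu(y))\one,\qquad
\mu_{\nu o}(y)=\mu_\nu(y)M_o(q_\nu(y))/Q_{\nu,o}(y).
\]
The forecasts at $\xi_*$ are nonnegative left eigenvectors of $M(y^A)$ and $M(y^B)$ supported on $J$, so they are the Perron vectors. Hence $\mu_\nu(y^A)$ and $\mu_\nu(y^B)$ are the actual forecasts at $\xi_\nu$, for every node.

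These functions describe an \emph{auxiliary process}. Draw $Z_1$ from $\mu_\emptyset(y)$, run the chain $P$, and let type $\tau$ at node $\nu$ choose $b$ with probability $q_{\nu,\tau}(y)$. Then $\mu_\nu(y)$ is the conditional law of the hidden chain at $\nu$. Write $\pi_{\nu,\tau}(y)$ for the mass that it gives to type $\tau$. The probability of $b$ at $\nu$ is
\begin{equation}\label{eq:Q}
Q_\nu(y)=\tfrac12+\sum_{\tau\in\T_{w_\nu}}\sigma_\tau\,\pi_{\nu,\tau}(y)\big(y_{x_{\nu,\tau}}-\tfrac12\big).
\end{equation}
Actions do not affect the chain. So, whatever $y$ is, the time average of the laws of $Z_t$ converges to the stationary law. We refer to this fact as \emph{averaging}.

Let $\mathcal A$ be the set of quotients of polynomials in $(y,\beta(y))$ with coefficients in $K$, where the denominator has no zero on $(0,1)^X$. The Perron root is a simple root of the characteristic polynomial. So every $\varphi\in\mathcal A$ is real-analytic, and at every point $y$ its value is algebraic over $K(y)$. The left Perron vector is proportional to a row of the adjugate of $\beta I-M_{JJ}$, and this adjugate is strictly positive. Hence $\pi_{\nu,\tau}$, $Q_{\nu,o}$ and $Q_\nu$ belong to $\mathcal A$.

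Say that a positive function $\varphi\in\mathcal A$ \emph{has multiplier} $\kappa$ if $\kappa\in K$ and $\varphi(y^B)=\kappa\,\varphi(y^A)$. We have two sources of such functions:
\begin{itemize}
\item By confounding, $Q_{\nu,o}$ and $Q_\nu$ have multiplier $1$.
\item By optimality \eqref{eq:threshold}, if $x_{\nu,\tau}=x_{\nu',\tau'}$, then $\pi_{\nu,\tau}/\pi_{\nu',\tau'}$ has multiplier $u_\tau/u_{\tau'}$.
\end{itemize}
These are statements about the two points $y^A$ and $y^B$. The next lemma turns them into statements about all $y$.

\begin{lemma}\label{lem:key}
Let $\varphi_1$ and $\varphi_2$ have multipliers $\kappa_1$ and $\kappa_2$. Then
\begin{enumerate}
\item[(i)] $\nabla\varphi_1(y)$ and $\nabla\varphi_2(y)$ are linearly dependent at every $y$;
\item[(ii)] the function $\log\kappa_2\,\log\varphi_1-\log\kappa_1\,\log\varphi_2$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
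By \eqref{eq:threshold}, every element of $X$ is algebraic over $K(\lambda,y^A,y^B)$. Freeness therefore gives
\begin{equation}\label{eq:count}
\text{the transcendence degree of }(y^A,y^B)\text{ is at least }2N-1 .
\end{equation}
So one of the two vectors has algebraically independent coordinates. We may assume that it is $y^A$. Exchanging the vectors only replaces each $\kappa_i$ by $1/\kappa_i$, which does not affect (i) or (ii).

A function $\varphi\in\mathcal A$ that vanishes at $y^A$ vanishes identically. Indeed, the analytic functions on $(0,1)^X$ form an integral domain, and $\varphi$ is algebraic over the field of rational functions of $y$ with coefficients in $K$. If $\varphi\not\equiv0$, its minimal polynomial gives an identity
\[
a_j(y)\varphi(y)^j+\dots+a_1(y)\varphi(y)+a_0(y)=0,
\]
where the $a_i$ are polynomials over $K$ and $a_0\not\equiv0$. Since $a_0(y^A)\neq0$, we get $\varphi(y^A)\ne0$.

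Now consider the field
\[
L=K\big(\varphi_1(y^A),\varphi_2(y^A)\big)=K\big(\varphi_1(y^B),\varphi_2(y^B)\big).
\]
Its elements are algebraic over $K(y^A)$ and also over $K(y^B)$. If $L$ had transcendence degree 2, each $y^\theta$ would have transcendence degree at most $N-2$ over $L$. The pair $(y^A,y^B)$ would then have transcendence degree at most $2+2(N-2)$ over $K$, contrary to \eqref{eq:count}. So there is a nonzero polynomial $\Pi$ over $K$ such that $\Pi(\varphi_1,\varphi_2)$ vanishes at $y^A$, and hence everywhere. The image of $(\varphi_1,\varphi_2)$ thus has empty interior, which proves (i).

Evaluating this identity at $y^B$ shows that $\Pi(\kappa_1\varphi_1,\kappa_2\varphi_2)$ vanishes at $y^A$, and hence everywhere. By induction, $\Pi(\kappa_1^j\varphi_1,\kappa_2^j\varphi_2)\equiv0$ for all integers $j\ge0$. For fixed $y$, the function
\[
s\mapsto\Pi\big(\kappa_1^s\varphi_1(y),\kappa_2^s\varphi_2(y)\big)
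\]
is a finite linear combination of real exponentials that vanishes at all nonnegative integers. By the Vandermonde determinant it vanishes for all real $s$.

If $\kappa_1=\kappa_2=1$, (ii) is trivial. Otherwise pass to logarithmic coordinates in the positive quadrant. We have shown that $\Pi$ vanishes on every line with direction $(\log\kappa_1,\log\kappa_2)$ that meets the image of $(\varphi_1,\varphi_2)$. If the function in (ii) were not constant, its range would contain an interval, and these lines would fill a strip. This is impossible because $\Pi\neq0$.
\end{proof}

We use the lemma at $y^\circ=(1/2,\dots,1/2)$, where every player tosses a fair coin. By \eqref{eq:Q},
\begin{equation}\label{eq:grad}
\nabla Q_\nu(y^\circ)=\sum_{\tau\in\T_{w_\nu}}\sigma_\tau\,\pi_{\nu,\tau}(y^\circ)\,\mathbf e_{x_{\nu,\tau}},
\end{equation}
where $\mathbf e_x$ is the unit vector of coordinate $x$.

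\begin{lemma}\label{lem:owner}
No threshold in $X$ is used by two different types, whether at the same node or at different nodes.
\end{lemma}

\begin{proof}
Suppose otherwise. Since cutoffs are distinct, some function $\varphi$ has a multiplier $\kappa\neq1$. Put
\[
\psi(y)=\frac{\log\varphi(y)-\log\varphi(y^\circ)}{\log\kappa}.
\]
Then $\psi(y^B)-\psi(y^A)=1$, so we can fix $\hat y$ with $\psi(\hat y)\ne0$. By Lemma \ref{lem:key}(ii), every function $\varphi'$ with multiplier $\kappa'$ satisfies
\begin{equation}\label{eq:power}
\varphi'(y)=\varphi'(y^\circ)\,(\kappa')^{\psi(y)} .
\end{equation}
In particular, each $Q_\nu$ is constant.

At each node, group the types into classes according to their thresholds. By \eqref{eq:grad}, the match and mismatch types in each class have equal mass at $y^\circ$. So at $y^\circ$ the conditional probability of a match type is $1/2$ at every node. Fix a record value $w$. By averaging, the stationary probability of a match type given record $w$ is $1/2$.

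Next apply \eqref{eq:power} to ratios of masses within one class. It shows that, within the class, $\pi_{\nu,\tau}(\hat y)$ is proportional to $\pi_{\nu,\tau}(y^\circ)\,u_\tau^{\psi(\hat y)}$. So the ratio of match mass to mismatch mass in the class, at $\hat y$, is a weighted average of $u_\tau^{\psi(\hat y)}$ over match types divided by a weighted average over mismatch types. By Assumption \ref{as:sep}, there is $\gamma>1$ such that these ratios, over all classes at all nodes with record $w$, are either all at least $\gamma$ or all at most $1/\gamma$. By averaging at $\hat y$, the stationary probability of a match type given $w$ is at least $\gamma/(1+\gamma)$ or at most $1/(1+\gamma)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
By Lemma \ref{lem:owner}, each threshold belongs to one type. Change coordinates by replacing $y_x$ with $1-y_x$ whenever $x$ belongs to a mismatch type. Then
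\[
Q_\nu(y)=\sum_\tau\pi_{\nu,\tau}(y)\,y_{x_{\nu,\tau}},\qquad
\nabla Q_\nu(y^\circ)=\sum_\tau\pi_{\nu,\tau}(y^\circ)\,\mathbf e_{x_{\nu,\tau}} .
\]
These gradients are probability vectors. By Lemma \ref{lem:key}(i) they are proportional, so they are all equal. Every record occurs at some node, and hence so does every type. It follows that every type is present at every node and always uses the same threshold. We may therefore identify $X$ with $\T$. It also follows that $\pi_{\nu,\tau}(y^\circ)$ does not depend on $\nu$. By averaging, it equals $p(\tau)$.

Since thresholds are constant, \eqref{eq:threshold} gives $\pi_{\nu,\tau}(y^B)=k_\tau\,\pi_{\nu,\tau}(y^A)$ with $k_\tau$ independent of $\nu$. Each node has the same probability under $y^A$ and $y^B$. Averaging gives $p(\tau)=k_\tau p(\tau)$, so $\pi_{\nu,\tau}$ has multiplier 1. The conditional probability of the next record given the node and the action,
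\[
W_{\nu,\alpha,w}=\frac{Q_{\nu,(\alpha,w)}}{\sum_{w'}Q_{\nu,(\alpha,w')}},
\]
also has multiplier 1.

Let $\varphi$ be one of the functions $\pi_{\nu,\tau}$ or $W_{\nu,\alpha,w}$. We claim that $\varphi$ is constant. Since $\nabla Q_\nu(y^\circ)\neq0$, we can take $Q_\nu$ as one of the coordinates near $y^\circ$. By Lemma \ref{lem:key}(i), $\varphi$ is a function of $Q_\nu$ alone near $y^\circ$. Now move along the diagonal $y=(s,\dots,s)$. There $Q_\nu=s$, while each matrix $M_o$ is a scalar multiple of its value at $y^\circ$. So $\varphi$ does not change along the diagonal. Thus $\varphi$ is constant near $y^\circ$, and by analyticity it is constant everywhere.

Fix any $y\in(0,1)^\T$. In the auxiliary process, type $\tau$ now chooses $b$ with probability $y_\tau$ at every node. We have shown that at every node the current type has conditional law $p$, so $b$ has conditional probability $p\cdot y$. The conditional law of the next record is the same as at $y^\circ$. At $y^\circ$ actions are independent of the chain, so this law depends only on past records. Multiplying these conditional probabilities shows that the actions $\alpha_1,\dots,\alpha_{t-1}$, the vector $(R_1,\dots,R_t)$ and the type $T_t$ are mutually independent.

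The probability that the records are $\mathbf w$, that $T_t=\tau$, and that all players in $D$ choose $b$ is the left side of \eqref{eq:hci}. So \eqref{eq:hci} holds for the chain started from $\mu_\emptyset(y)$. For the same reason it holds after all dates are shifted by any $j\ge0$. Both sides of the shifted identity are linear in the law of $Z_{j+1}$. Averaging over $j$ gives \eqref{eq:hci} for the stationary chain. As $y$ was arbitrary, types are head-count independent.
\end{proof}

\subsection{Head-Count Independent Types}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We construct signals for which the odds cannot cross a confounding value.

\emph{The signals.} By the choice of prior, the numbers $\lambda_1/(\lambda_1+u_\tau)$ lie below $1/2$ for the types of one sign and above $1/2$ for the others. Choose compact intervals $I_1\subset(0,1/2)$ and $I_2\subset(1/2,1)$ that contain them in their interiors, and put $I=I_1\cup I_2$. Define
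\[
G_g(\lambda)=\sum_\tau\sigma_\tau\,p(\tau)\,(F^B-F^A)\Big(\frac{\lambda}{\lambda+u_\tau}\Big).
\]
For $g\in\G$ this function is strictly monotone on the gap between the two groups of cutoffs, because $F^B-F^A$ increases below $1/2$ and decreases above it.

For all small $a_1,a_2>0$ there is a bounded continuous density with mean $1/2$ that vanishes on $I$ and has $F^B-F^A=a_i$ on $I_i$. A bump to the left of $I_1$ fixes $a_1$, and a bump to the right of $I_2$ fixes $a_2$. The remaining mass is placed between the intervals so that the mean is $1/2$. By varying $a_1/a_2$, fix two such densities for which $G_g(\lambda_1)$ has opposite signs. Mix each with the uniform density, giving the latter a small weight $\varepsilon$. The signs persist, so some convex combination $g_\varepsilon\in\G$ of the two mixtures has $G_{g_\varepsilon}(\lambda_1)=0$.

On $I$ we have $g_\varepsilon=\varepsilon$ and $F^A,F^B\in[2\eta,1-2\eta]$, where $\eta>0$ does not depend on $\varepsilon$. Let $g$ lie in a sufficiently small neighborhood of $g_\varepsilon$. Then $g\le2\varepsilon$ and $F^A,F^B\in[\eta,1-\eta]$ on $I$, and $G_g$ has a zero $\lambda^*$ as close to $\lambda_1$ as we wish. We show that, if $\varepsilon$ is small, learning is not complete for any such $g$.

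\emph{Reference forecasts.} Let $\bar q^\theta$ be given by \eqref{eq:response} with thresholds $\lambda^*/(\lambda^*+u_\tau)$. Since $G_g(\lambda^*)=0$, we have $p\cdot\bar q^A=p\cdot\bar q^B$. Let $\bar\mu_t^\theta$ start at $\mu_1^\theta$ and be updated along the actual history with the constant vector $\bar q^\theta$. Apply \eqref{eq:hci} with $y=\bar q^\theta$ and use inclusion--exclusion. It shows that, under this constant rule, the past actions, the records and the current type are mutually independent. Hence $\bar\mu_t^\theta(\tau)=p(\tau)$ after every history, and the reference probability $\bar\mu_t^\theta M_o(\bar q^\theta)\one$ of each observation is the same for both $\theta$.

Put
\[
\ell_t=\lambda_t-\lambda^*,\qquad
\Delta_t=\max_\theta\|\mu_t^\theta-\bar\mu_t^\theta\|,\qquad
e_t=\max_\theta\|q_t^\theta-\bar q^\theta\| .
\]
There are $\gamma\in(0,\lambda_1/4)$, $C\ge1$ and $\omega\in(0,1)$, none depending on $\varepsilon$ or $g$, with the following property. If $|\ell_1|<\gamma$ and $|\ell_s|,\Delta_s\le\gamma$ for all $s\le t$, then each type's threshold stays in its interval $I_i$ through date $t$, and
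\begin{equation}\label{eq:three}
e_t\le C\varepsilon(|\ell_t|+\Delta_t),\qquad
|\ell_{t+1}-\ell_t|\le C(\Delta_t+e_t),\qquad
\Delta_{t+1}\le C\sum_{s\le t}\omega^{t-s}e_s .
\end{equation}
The first bound follows from \eqref{eq:threshold} and $g\le2\varepsilon$ on $I$. The second follows from \eqref{eq:update} and the equality of the reference probabilities. The third is Lemma \ref{lem:forget}.

\emph{No crossing.} Fix $k\in(\omega,1)$ and put $\kappa=(1-k)/(2C)<1$. Take $\varepsilon$ so small that $2C^2\varepsilon/(k-\omega)\le\kappa$. Then take the neighborhood of $g_\varepsilon$ so small that $|\ell_1|<\gamma$. Let $t_*$ be the first date at which $|\ell_t|>\gamma$. We show by induction that $\Delta_t\le\kappa|\ell_t|$ for all $t\le t_*$. This holds at $t=1$, where $\Delta_1=0$. Suppose it holds through some $t<t_*$. For $s\le t$, \eqref{eq:three} gives $e_s\le2C\varepsilon|\ell_s|\le\kappa|\ell_s|$, and therefore
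\begin{equation}\label{eq:nocross}
|\ell_{s+1}-\ell_s|\le(1-k)|\ell_s| .
\end{equation}
Thus $|\ell_s|\le k^{-(t+1-s)}|\ell_{t+1}|$, and
\[
\Delta_{t+1}\le2C^2\varepsilon\sum_{s\le t}\omega^{t-s}k^{-(t+1-s)}|\ell_{t+1}|
\le\frac{2C^2\varepsilon}{k-\omega}\,|\ell_{t+1}|\le\kappa|\ell_{t+1}| .
\]
This completes the induction.

By \eqref{eq:nocross}, $\ell_t$ keeps its sign up to and including date $t_*$. So $|\ell_{\min(t,t_*)}|$ is a nonnegative martingale in state $A$. The maximal inequality gives
\[
\Pr(t_*<\infty\mid A)\le|\ell_1|/\gamma<1 .
\]
With positive probability, therefore, $\lambda_t\ge\lambda_1/2$ forever in state $A$. Learning is not complete.
\end{proof}

\section{Conclusion}

Confounded learning is robust to changes in signals, but in our model this robustness rests on a strong form of independence across players. In the two-type model, any Markov autocorrelation removes it for almost all signals. For hidden chains that satisfy our separation and mixing conditions, head-count independence is the exact boundary. A public payoff shock is one way to cross that boundary. Unobserved clustering of tastes is another, and it requires no intervention.

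Our results concern unbounded signals, two states and finite mixing chains, and they give no rate of learning. Two extensions seem to need new ideas. With bounded signals or more states, some types may ignore their signals, so the point where every player tosses a coin is no longer available in the proof. With a general ergodic process of types, forecasts have infinitely many coordinates, so Lemma \ref{lem:finite} no longer applies. We do not know whether head-count independence remains the boundary for such processes.

\end{document}
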